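# How Hard Is It to Find a Small Concept? Concept Fitting in Description Logics and the Entire W-Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting learns a description logic (DL) concept by searching for one of size at most $k$ that misclassifies at most $t$ examples. Lu, Zhao and Schmidt proved this problem W[2]-hard in $k$ for the fragments of $\mathcal{ALC}$ containing $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$. We show that for $\mathcal{ALC}$ it is **W[$i$]-hard for every $i$**, and we determine its exact complexity: with parameter $k+t$, it is equivalent to weighted circuit satisfiability parameterized by weight plus depth. Hardness needs only two examples. On inputs of length $N$, it persists even if the hypothesis may have size $f(k)N^{o(k)}$, whereas allowing size $N^{k+1}$ makes the decision problem polynomial. These results hold for all 16 fragments in which quantifiers can alternate. The other eight fragments with a quantifier, including $\mathcal{EL}$ and the previously open $L(\{\exists\})$, are **W[3]-hard**, and with parameter $k+t$ they lie in A[3].

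## 1 INTRODUCTION

Short hypotheses that explain a sample tend to predict well on new data [Blumer et al., 1989]. *Bounded fitting* turns this principle into an algorithm by trying size bounds in increasing order. It was developed for the description logic $\mathcal{EL}$ by ten Cate et al. [2023] and for $\mathcal{ALC}$ and its extensions by Funk et al. [2025, 2026]. The problem solved in each round is NP-complete, even for two examples [Funk et al., 2025]. Martens and Groote [2023] obtained a corresponding hardness result for distinguishing formulas in Hennessy–Milner logic.

The concepts sought in practice are much smaller than the data, which makes their size $k$ a natural parameter. Lu et al. [2026] introduced ApxFit$(k,t)$, in which $t$ examples may be misclassified. Their main theorem gives W[2]-hardness in $k$ whenever the operators include $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$. They give no matching upper bound, and they ask about the fragment $L(\{\exists\})$ and about the joint parameter $(k,t)$. We know of no stronger parameterized lower bound.

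W[2]-hardness already arises from choosing a few relevant propositional variables [Haussler, 1988, Arvind et al., 2009], so it does not show what quantifiers cost. (For the classical complexity of propositional fitting, see ten Cate [2026].) At the other extreme, learning first-order formulas is AW[∗]-hard [van Bergerem et al., 2022], but there it is already that hard to evaluate one hypothesis. DL concepts can be evaluated in polynomial time. We show that finding a small one is nevertheless hard for the whole W-hierarchy.

**Contributions.**

1. **Exact complexity with alternation.** For every fragment with at least two of $\exists,\forall,\neg$, fitting is W[$i$]-hard for all $i$. We give matching upper bounds, both for the parameter $k+t$ and for $k$ alone (Theorem 4.1).
2. **A size gap with the optimal order of exponent.** For these fragments it is equally hard to distinguish a perfect fit of size $k$ from the case that no $\mathcal{ALC}$-concept of size $f(k)N^{o(k)}$ does better than a constant. The exponent cannot be raised to $k+1$ unless the hierarchy collapses to FPT (Theorem 4.1 and Section 5).
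3. **All remaining fragments.** A single quantifier already gives W[3]-hardness (Theorem 4.3). Thus the lower bound rises for all 14 operator sets treated by Lu et al. [2026], and it extends to the other ten that contain a quantifier.

## 2 PRELIMINARIES

### 2.1 DESCRIPTION LOGICS

A signature $\Sigma$ consists of finite sets $\Sigma_C$ of concept names and $\Sigma_R$ of role names. The $\mathcal{ALC}$-concepts are generated from $\top$, $\bot$ and concept names by $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$. For $O\subseteq\{\sqcap,\sqcup,\neg,\exists,\forall\}$, the fragment $L(O)$ permits only the operators in $O$. In particular, $\mathcal{EL}=L(\{\sqcap,\exists\})$.

Concepts are syntax trees. As in Lu et al. [2026], the *size* $\|C\|$ counts occurrences of names, $\top$ and $\bot$, so negation is free. The *role depth* is the nesting depth of quantifiers. We call $\exists r.F$ and $\forall r.F$ *restrictions* with *filler* $F$.

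An interpretation is a directed graph whose elements carry concept names and whose edges carry role names. The Boolean operators have their usual meaning. An element satisfies $\exists r.F$ if some $r$-successor satisfies $F$, and $\forall r.F$ if all do. A concept *distinguishes* $x$ and $y$ if exactly one of them satisfies it. We write $\mathrm{sep}(x,y)$ for the least size of such an $\mathcal{ALC}$-concept, or $\infty$ if there is none.

The 32 operator sets fall into four groups. We call $O$

- *literal* if $O\subseteq\{\neg\}$;
- *propositional* if it contains $\sqcap$ or $\sqcup$ but no quantifier;
- *one-sided* if it contains exactly one quantifier and not $\neg$;
- *alternating* if it contains at least two of $\exists,\forall,\neg$.

If $O$ is alternating, every $L(\{\exists,\forall\})$-concept has an $L(O)$-equivalent of the same size, by quantifier duality.

### 2.2 PAC LEARNING

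A *labeled example* is a finite interpretation with a distinguished element and a label $+$ or $-$. A concept *fits* it if the element satisfies the concept exactly when the label is $+$. The *risk* of a concept is the probability that it does not fit a random example.

A *weak fpt-learner* for $L(O)$ receives $\Sigma$, $k$, and a bound $N$ on the encoding length of $\Sigma$ and of each example. It draws examples from an arbitrary distribution, labeled by an unknown $L(O)$-concept of size at most $k$. In time $f(k)N^c$, for a computable $f$ and a constant $c$, it writes out an $\mathcal{ALC}$-concept. With probability at least $2/3$, this concept must have risk below $1/2$.

### 2.3 PARAMETERIZED COMPLEXITY

All reductions are many-one fpt-reductions. Circuits have negation gates and unbounded fan-in AND and OR gates. Gates without inputs serve as constants. The size $|\Gamma|$ counts nodes and wires, and the depth is the length of a longest path. Every circuit has at least one variable, and an assignment is identified with its set of true variables.

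*Weighted satisfiability* asks for a satisfying assignment of size exactly $\kappa\ge1$, with parameter $\kappa$. On arbitrary circuits it defines W[P]. On circuits of constant depth and weft $i$ it defines W[$i$]. We use three standard facts [Downey and Fellows, 2013, Flum and Grohe, 2005, 2006].

- **(F1)** Hitting Set, parameterized by solution size, is W[2]-complete.
- **(F2)** Weighted satisfiability is W[3]-complete for conjunctions of disjunctions of conjunctions of negated variables.
- **(F3)** Model checking of prenex first-order sentences on finite relational structures, parameterized by sentence length, is in W[2] for the prefix $\exists^*\forall$ and is A[3]-complete for the prefix $\exists^*\forall^*\exists^*$.

We also let the depth of the circuit be part of the parameter.

**Definition 2.1.** An instance of MaxWSat$^\uparrow$ is a circuit $\Gamma$ with one or more outputs, together with integers $\kappa\ge1$ and $t\ge0$. The parameter is $\kappa+\mathrm{depth}(\Gamma)$. The question is whether some assignment of size exactly $\kappa$ makes at most $t$ outputs false. WSat$^\uparrow$ is the case of one output and $t=0$. We write W[↑] for the class of problems reducible to WSat$^\uparrow$.

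The arrow is borrowed from the notation of Bannach et al. [2015] for parameter-dependent depth. Directly from the definitions,
$$\mathrm{W}[1]\subseteq \mathrm{W}[2]\subseteq \mathrm{W}[3]\subseteq\cdots\subseteq \mathrm{W}[\uparrow]\subseteq \mathrm{W}[\mathrm P].$$
Adding a circuit that counts false outputs shows that MaxWSat$^\uparrow$ is also in W[P].

## 3 THE APXFIT PROBLEM

**Definition 3.1** (Lu et al., 2026). Fix $O$. Given a signature $\Sigma$, a set $E$ of $m$ labeled examples, and integers $k\ge1$ and $t\ge0$, the problem ApxFit$_O(k,t)$ asks whether some $L(O)$-concept over $\Sigma$ of size at most $k$ fits all but at most $t$ examples.

We write $N\ge2$ for the length of an explicit encoding of $(\Sigma,E)$. The signature is part of the input, as in the reduction of Lu et al. [2026]. For a fixed signature, enumerating all concepts is an fpt-algorithm.

**Proposition 3.2.**

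1. *With parameter $k+t$, ApxFit$_O$ is in W[↑] for every $O$. It is in A[3] if $O$ is one-sided, and in W[2] if $O$ is propositional.*
2. *With parameter $k$ alone, ApxFit$_O$ reduces to MaxWSat$^\uparrow$ for every $O$.*

*Proof sketch (full proof in Appendix A).* Guess the shape of the concept, its names and the outliers. The remaining check is a first-order formula in which each subformula has at most two free variables besides the guesses. It therefore unfolds into a small circuit whose depth depends only on the parameter. Its quantifier prefix gives the sharper bounds. □

## 4 PARAMETERIZED COMPLEXITY

### 4.1 INTRACTABILITY WITH ALTERNATION

Our main result shows that the two general upper bounds are attained as soon as quantifiers can alternate.

**Theorem 4.1.** *Let $O$ be alternating.*

1. *With parameter $k+t$, ApxFit$_O$ is W[↑]-complete. In particular, it is W[$i$]-hard for every $i$. Hardness holds for $t=0$, $\Sigma_C=\emptyset$, and one positive and one negative example.*
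2. *Let $f,g:\mathbb N\to\mathbb N$ be computable, with $g(k)=o(k)$. Under the same restrictions, it is W[↑]-hard, with parameter $k$, to distinguish the following cases.*
   - ***Yes:*** *some $L(O)$-concept of size at most $k$ fits both examples.*
   - ***No:*** *every $\mathcal{ALC}$-concept of size at most $f(k)N^{g(k)}$ gives the two examples the same label.*
3. *With parameter $k$ alone and unrestricted $t$, ApxFit$_O$ is fpt-equivalent to MaxWSat$^\uparrow$.*

*Proof sketch (full proof in Appendix B).* Take a monotone circuit with $d$ layers and a pair of elements $p,q$. We attach a gadget to this pair and obtain a new pair $p',q'$. If the circuit has a satisfying assignment of size at most $\kappa$, then prefixing $\kappa+2d$ quantifiers turns a concept that is true at $p$ and false at $q$ into one that is true at $p'$ and false at $q'$. If every satisfying assignment has size at least $\ell$, then
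$$\mathrm{sep}(p',q')\ge(\ell/\kappa)\,\mathrm{sep}(p,q).$$
The size thus grows additively in the first case and multiplicatively in the second. We make $\ell$ large by hashing and then iterate the gadget. □

By part 1, exact fitting for $\mathcal{ALC}$ belongs to no class W[$i$] unless the W-hierarchy collapses to that level.

Several ingredients of the proof are known. The hashing step is due to Marx [2013]. Representing gates by pairs of states comes from the P-hardness proof for bisimilarity [Balcázar et al., 1992], and our gate gadget is a form of defender's forcing [Jančar and Srba, 2008]. Paths that record whether a role has been read appear in Martens and Groote [2023]. Exponential lower bounds on distinguishing formulas go back at least to Figueira and Gorín [2010]. The additional steps here are to make one chain of quantifiers serve all gates of a layer, whatever their fan-in, and to prove the multiplicative bound against arbitrary concepts.

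**Example 4.2.** Consider the circuit $u\wedge v$, and let $C$ be true at $p$ and false at $q$. The gadget has roles $r_u,r_v$ for the variables and a role $s$ for the gate. With $\kappa=2$, the new pair is distinguished by
$$\exists s.\forall s.\exists r_u.\exists r_v.C.$$
With $\kappa=1$, a branch of the concept can select only one variable. The new pair is then distinguished by
$$\exists s.\forall s.(\exists r_u.C\sqcup\exists r_v.C),$$
and Lemma B.4 shows that the doubling is unavoidable. Starting from $C=\exists s.\top$, after $\rho$ rounds the optimum is at most $4\rho+2$ in the first case and at least $2^\rho$ in the second.

### 4.2 INTRACTABILITY WITHOUT ALTERNATION

The reduction of Lu et al. [2026] has a single positive example. With many positive examples, each of which chooses its own witness for an existential restriction, we gain one more level of the hierarchy.

**Theorem 4.3.** *With parameter $k$, the following hold.*

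1. *If $O$ is one-sided, ApxFit$_O$ is W[3]-hard, even for $t=0$ and $\Sigma_C=\emptyset$. For $\mathcal{EL}$, $L(\{\exists\})$ and their duals, it is W[3]-hard to distinguish a fitting concept of size at most $k$ from the absence of any fitting concept in the fragment.*
2. *If $O$ is propositional, ApxFit$_O$ is W[2]-hard, even for $t=0$.*
3. *If $O$ is literal, ApxFit$_O$ is solvable in polynomial time.*

*Proof sketch (full proof in Appendix C).* For part 1 we reduce from (F2). Each outer conjunct becomes a positive example. Its first edge chooses a disjunct, and its later edges list variables that this disjunct allows to be true. One negative example forces the list to have length at least $\kappa$. Parts 2 and 3 are standard and are included to complete the classification. □

By Proposition 3.2, raising part 1 to W[4]-hardness for $t=0$ would prove $\mathrm W[4]\subseteq\mathrm A[3]$, an inclusion that is not known to hold.

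### 4.3 SUMMARY

**Table 1:** Complexity of ApxFit$_O(k,t)$ for all 32 operator sets.

| Operator set | Number | Parameter $k+t$ | Parameter $k$ |
|---|---|---|---|
| literal | 2 | in P | in P |
| propositional | 6 | W[2]-complete | W[2]-hard, in W[P] |
| one-sided, e.g. $\mathcal{EL}$ | 8 | W[3]-hard, in A[3] ∩ W[↑] | W[3]-hard, in W[P] |
| alternating, e.g. $\mathcal{ALC}$ | 16 | W[↑]-complete | equivalent to MaxWSat$^\uparrow$ |

## 5 LEARNING WITH LARGER HYPOTHESES

### 5.1 TRACTABILITY AT LINEAR EXPONENT

The exponent in Theorem 4.1(2) has the best possible order. This follows from the usual construction of distinguishing formulas [Hennessy and Milner, 1985]. Funk et al. [2026] use bisimulations in a similar way for fitting without a size bound.

**Proposition 5.1.** *Given $\Sigma,E,k$, one can compute in polynomial time a number $t^*$ such that every $\mathcal{ALC}$-concept of size at most $k$ makes at least $t^*$ errors, and some $\mathcal{ALC}$-concept of size at most $N^{k+1}$ makes exactly $t^*$.*

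*Proof.* Work in the disjoint union of the given interpretations. Let $x\sim_0y$ if $x$ and $y$ satisfy the same concept names. Let $x\sim_{j+1}y$ if $x\sim_0y$ and, for each role $r$, their $r$-successors meet the same $\sim_j$-classes. These partitions refine one another and stabilize within $N$ rounds, so $\sim_{k-1}$ is computable in polynomial time. By induction, concepts of role depth at most $j$ are constant on $\sim_j$-classes.

We claim that if $x\not\sim_jy$, then some concept $C_{x,y}$ of role depth at most $j$ and size at most $N^j$ is true at $x$ and false at $y$. If $x\not\sim_0y$, a literal suffices. Otherwise, since negation is free, we may assume that $x$ has an $r$-successor $x'$ that is $\sim_{j-1}$-inequivalent to every $r$-successor $y'$ of $y$. Apply $\exists r$ to the conjunction of the concepts $C_{x',y'}$, reading an empty conjunction as $\top$. The size is at most $1+(N-1)N^{j-1}\le N^j$.

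Give each $\sim_{k-1}$-class of examples its majority label, and let $t^*$ be the resulting number of errors. A concept of size at most $k$ has role depth at most $k-1$, so it cannot do better. To realize the majority labeling, take the disjunction, over representatives $x$ of positive classes, of the conjunction of the $C_{x,y}$ over representatives $y$ of negative classes. Its size is at most $N^2\cdot N^{k-1}$. □

With $N^{k+1}$ in place of $f(k)N^{g(k)}$, the two cases of Theorem 4.1(2) can therefore be distinguished by testing whether $t^*=0$.

### 5.2 HARDNESS OF WEAK LEARNING

**Corollary 5.2.** *If $L(O)$ has a weak fpt-learner for some alternating $O$, then every problem in W[↑], and hence in every W[$i$], has a randomized fpt-algorithm with one-sided error.*

*Proof.* Let the learner run in time $f(k)N^c$, with $c$ an integer. Apply Theorem 4.1(2) with this $f$ and with $g\equiv c$. Run the learner for at most $f(k)N^c$ steps on the uniform distribution over the two examples. Accept if it outputs a concept that fits both.

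Under this distribution, risk below $1/2$ means risk zero. We therefore accept a Yes-instance with probability at least $2/3$. On a No-instance, every fitting concept is too long to be written in the available time. □

### 5.3 DISCUSSION

**Noise.** The hard instances of Theorem 4.1(1–2) and Corollary 5.2 involve no outliers. Bounding the number of outliers, or even the number of examples, therefore does not remove the difficulty.

**Representation.** The gap $f(k)N^{o(k)}$ and Corollary 5.2 concern syntax trees, the representation used by Lu et al. [2026]. If subconcepts may be shared, two distinguishable elements always have a distinguishing concept of polynomial size [Cleaveland, 1990], so this gap cannot hold for that representation.

## 6 CONCLUSION AND FUTURE WORK

We have determined the parameterized complexity of approximate fitting for $\mathcal{ALC}$ and all its alternating fragments. The problem is hard for every level of the W-hierarchy, and it remains so for hypotheses of size $f(k)N^{o(k)}$.

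Two questions remain open. For the one-sided fragments, including $\mathcal{EL}$, we prove W[3]-hardness and membership in A[3], but no completeness result. For the alternating fragments, we do not know whether the gap remains hard at size $N^{\varepsilon k}$ for some fixed $\varepsilon>0$.

## A PROOF OF PROPOSITION 3.2

**Templates.** After deleting double negations, a concept of size at most $k$ has fewer than $4k$ nodes. A *template* is such an $L(O)$-syntax tree in which the occurrences of names are replaced by distinct variables from $y_1,\dots,y_k$. The finite set of templates is computable from $k$.

**Structure.** The universe of $\mathfrak A$ consists of the names in $\Sigma$, the templates, and a separate copy of the domain of each example. Its relations are:

- unary relations for the concept names and for the role names;
- a singleton $T_\tau=\{\tau\}$ for each template $\tau$;
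- the sets $\mathrm{Pos}$ and $\mathrm{Neg}$ of distinguished elements of positive and negative examples;
- relations $\mathrm{Con}(A,x)$ and $\mathrm{Rol}(r,x,x')$ recording the interpretations.

**Sentence.** Translate a template $\tau$ into a formula $\varphi_\tau(x)$ with parameters $\bar y$. Boolean operators and constants translate directly. A leaf $y_i$ becomes $\mathrm{Con}(y_i,x)$, and
$$\exists y_i.\tau'\mapsto\exists x'\,(\mathrm{Rol}(y_i,x,x')\wedge\varphi_{\tau'}(x')),\qquad
\forall y_i.\tau'\mapsto\forall x'\,(\mathrm{Rol}(y_i,x,x')\to\varphi_{\tau'}(x')).$$
Let $\alpha_\tau$ be the conjunction of $T_\tau(w)$ with the atoms saying that each $y_i$ used in $\tau$ is a name of the required kind. Put
$$\chi_\tau(x)=(\mathrm{Pos}(x)\to\varphi_\tau(x))\wedge(\mathrm{Neg}(x)\to\neg\varphi_\tau(x)),$$
$$\psi=\exists w\,\exists y_1\cdots\exists y_k\,\exists z_1\cdots\exists z_t\ \forall x\ \bigvee_\tau\Big[\alpha_\tau\wedge\Big(\chi_\tau(x)\vee\bigvee_{j=1}^t x=z_j\Big)\Big].$$
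The value of $w$ fixes one template for all $x$, the $y_i$ turn it into a concept, and the $z_j$ excuse at most $t$ examples. Hence $\mathfrak A\models\psi$ exactly for yes-instances.

**Membership in W[2] and A[3].** If $O$ is propositional, $\psi$ has prefix $\exists^*\forall$. If $O$ is one-sided, each $\varphi_\tau$ has a purely existential or a purely universal prenex form. A Boolean combination of such formulas has a $\forall^*\exists^*$ prenex form, so $\psi$ has one with prefix $\exists^*\forall^*\exists^*$. In both cases (F3) applies.

**Membership in W[↑].** Call $w,\bar y,\bar z$ the *leading variables*, and let $\kappa=1+k+t$. Introduce a circuit variable $X_{u,a}$ for each leading variable $u$ and each element $a$ of $\mathfrak A$. The assignments of size $\kappa$ satisfying $G=\bigwedge_u\bigvee_aX_{u,a}$ correspond exactly to valuations of the leading variables.

Every subformula after the leading block has at most two other free variables. Create a gate for each such subformula and each valuation of those variables. An atom contains at most one leading variable, so it becomes a constant or an OR of circuit variables. Connectives and quantifiers become Boolean gates. Conjoin the top gate with $G$. The resulting circuit has depth $O(|\psi|)$ and size $O(|\psi|\cdot|\mathfrak A|^3)$, which gives a reduction to WSat$^\uparrow$.

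**Unrestricted $t$.** If $t\ge m$, the answer is yes. Otherwise omit $\bar z$, put $\kappa=1+k$, and build the gates in the same way. For each example, with distinguished element $a$, create the output
$$G\wedge\bigvee_\tau(\alpha_\tau\wedge\chi_\tau(a)).$$
An assignment of size $\kappa$ with at most $t<m$ false outputs has a true output, so it encodes a concept. For any assignment that encodes a concept, the false outputs are exactly the errors of that concept. The depth depends only on $k$, so this is a reduction to MaxWSat$^\uparrow$. □

## B PROOF OF THEOREM 4.1

The upper bounds are Proposition 3.2. In the lower bounds, the forward directions produce $L(\{\exists,\forall\})$-concepts and the reverse directions apply to all $\mathcal{ALC}$-concepts. They therefore cover every alternating $O$.

### B.1 PREPARING THE CIRCUIT

**Lemma B.1.** *Given $\kappa\ge1$ and a circuit $\Gamma$ of depth $d_0$, one can compute in time polynomial in $|\Gamma|+\kappa$ a monotone circuit $\Gamma'$ of depth at most $d_0+4$, with corresponding outputs, such that the following holds. A nonempty set of outputs can be made true in $\Gamma$ by an assignment of size exactly $\kappa$ if and only if it can be made true in $\Gamma'$ by an assignment of size at most $\kappa$.*

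*Proof.* Push negations to the variables, keeping both polarities of each gate. Introduce variables $(i,v)$ for $i\in[\kappa]$ and each old variable $v$. Replace the literal $v$ by $\bigvee_i(i,v)$ and the literal $\neg v$ by $\bigwedge_i\bigvee_{w\ne v}(i,w)$. Conjoin every output with
$$\bigwedge_i\bigvee_v(i,v)\ \wedge\ \bigwedge_{i<j}\bigvee_{v\ne w}\big((i,v)\wedge(j,w)\big).$$
The assignments of size at most $\kappa$ satisfying this condition are exactly the sets $\{(1,v_1),\dots,(\kappa,v_\kappa)\}$ with distinct $v_i$. Under such an assignment, each replacement has the value that its literal has under $\{v_1,\dots,v_\kappa\}$. □

For a monotone circuit with one output, let $\mathrm{wt}(\Gamma)$ be the least size of a satisfying assignment, or $\infty$ if there is none. The next lemma is the construction of Marx [2013], used with the hash functions of Fredman et al. [1984]. We prove it because we need these particular bounds.

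**Lemma B.2.** *Let $\Gamma$ be monotone with one output, let $\kappa\ge1$, and let $n\ge\max\{|\Gamma|,\kappa,2\}$. In time polynomial in $n$ one can compute a monotone circuit $\Gamma^*$ on the same variables, of size $O(n^4)$ and depth at most $\mathrm{depth}(\Gamma)+2$, such that*
$$\mathrm{wt}(\Gamma)\le\kappa\Rightarrow\mathrm{wt}(\Gamma^*)\le\kappa,\qquad
\mathrm{wt}(\Gamma)>\kappa\Rightarrow\mathrm{wt}(\Gamma^*)>n^{1/\kappa}.$$

*Proof.* Identify the variables with elements of $[n]$. Let $\ell=\lfloor n^{1/\kappa}\rfloor$ and choose a prime $\pi\in(n,2n]$. For $a\in[\pi-1]$, define $h_a(v)=(av\bmod\pi)\bmod\ell^2$.

If $u\ne v$ and $h_a(u)=h_a(v)$, then $(au\bmod\pi)-(av\bmod\pi)$ is a nonzero multiple of $\ell^2$ of absolute value at most $\pi-1$. There are at most $2(\pi-1)/\ell^2$ such multiples, and for fixed $u,v$ each of them determines $a$. A set of at most $\ell$ variables has fewer than $\ell^2/2$ pairs, so some $h_a$ is injective on it.

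For a tuple $T\in\{0,\dots,\ell^2-1\}^\kappa$, let $\Gamma_{a,T}$ be a copy of $\Gamma$ in which $v$ is replaced by false unless $h_a(v)$ occurs in $T$. Define
$$\Gamma^*=\bigwedge_a\bigvee_T\Gamma_{a,T}.$$
There are at most $2n\cdot\ell^{2\kappa}\le2n^3$ copies, which gives the size bound.

If $S$ satisfies $\Gamma$ and $|S|\le\kappa$, then for each $a$ some $T$ lists all of $h_a(S)$. Hence $S$ satisfies $\Gamma^*$.

Conversely, let $S$ satisfy $\Gamma^*$ with $|S|\le\ell$. Choose $a$ such that $h_a$ is injective on $S$, and then $T$ such that $S$ satisfies $\Gamma_{a,T}$. At most $\kappa$ elements of $S$ are hashed into $T$, and these elements satisfy $\Gamma$. Thus $\mathrm{wt}(\Gamma)>\kappa$ implies $\mathrm{wt}(\Gamma^*)\ge\ell+1>n^{1/\kappa}$. □

Call a monotone circuit *$d$-layered* if it has the following form. Layer $0$ is the set $V$ of variables. Each gate $\gamma$ in layer $j\in[d]$ is given by a family $\mathcal K_\gamma$ of subsets of layer $j-1$ and computes
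$$\bigvee_{K\in\mathcal K_\gamma}\ \bigwedge_{\eta\in K}\eta.$$
The outputs are distinct gates in layer $d$.

Any monotone circuit of depth at most $d-1$ can be made $d$-layered while increasing its size by a factor $O(d)$. Put each non-variable gate of depth $i$ in layer $i+1$. Represent OR by a family of singletons and AND by a single set, and carry values to later layers by copy gates.

### B.2 THE GADGET

Let $\Gamma$ be $d$-layered and let $\kappa\ge1$. Let $p,q$ be elements of an interpretation in which all concept names are empty. We extend this interpretation using a role $s$ and roles $r_v$ for $v\in V$. These roles may already be in use. Concept names stay empty. Every new edge starts at a new element, so old elements satisfy the same concepts as before.

**Variables.** Add elements $P_i,Q_i,Z_{v,i}$ for $i\in[\kappa]$ and $v\in V$, called *selector elements*. Write $P_0=p$ and $Q_0=Z_{v,0}=q$. For all $i\in[\kappa]$ and $v,w\in V$, add the edges
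$$P_i\xrightarrow{r_w}P_{i-1},\qquad Q_i\xrightarrow{r_w}Q_{i-1},\qquad
Z_{v,i}\xrightarrow{r_w}\begin{cases}P_{i-1}&\text{if }w=v,\\ Z_{v,i-1}&\text{if }w\ne v.\end{cases}$$
Put $p_v=Z_{v,\kappa}$ and $q_v=Q_\kappa$. Each selector element has exactly one $r_w$-successor for each $w\in V$, and no successor under any other role. The edges give the following property.

> **(P)** The path from $q_v$ labeled $r_{w_1},\dots,r_{w_\kappa}$ ends in $q$. The path from $p_v$ with these labels ends in $p$ if $v\in\{w_1,\dots,w_\kappa\}$, and in $q$ otherwise.

**Gates.** For each gate $\gamma$ in layers $1,\dots,d$, add elements $p_\gamma$ and $q_\gamma$. Also add $x_{\gamma,K}$ for each $K\in\mathcal K_\gamma$, and $y_{\gamma,K,\eta}$ for each $K\in\mathcal K_\gamma$ and $\eta\in K$. These elements have only the following $s$-successors.

| Element | $s$-successors |
|---|---|
| $x_{\gamma,K}$ | all $p_\theta$ with $\theta\in K$ |
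| $y_{\gamma,K,\eta}$ | all $p_\theta$ with $\theta\in K$, and $q_\eta$ |
| $q_\gamma$ | all $y_{\gamma,K,\eta}$ with $K\in\mathcal K_\gamma$ and $\eta\in K$ |
| $p_\gamma$ | all successors of $q_\gamma$, and all $x_{\gamma,K}$ with $K\in\mathcal K_\gamma$ |

The gadget adds $O(\kappa|V|^2+|\Gamma|^2)$ elements and edges.

**Lemma B.3 (Forward direction).** *Let $C$ be true at $p$ and false at $q$. Let $S=\{w_1,\dots,w_\kappa\}\subseteq V$, with repetitions allowed. Define*
$$C_0=\exists r_{w_1}.\cdots\exists r_{w_\kappa}.C,\qquad C_j=\exists s.\forall s.C_{j-1}.$$
*For every $\gamma$ in layer $j$, the concept $C_j$ is false at $q_\gamma$. If $\gamma$ is true under $S$, then $C_j$ is true at $p_\gamma$. Moreover, $\|C_d\|=\|C\|+\kappa+2d$.*

*Proof.* The size is immediate, and the case $j=0$ follows from (P). Let $j\ge1$.

Every successor $y_{\gamma,K,\eta}$ of $q_\gamma$ has the successor $q_\eta$, at which $C_{j-1}$ is false. Hence $C_j$ is false at $q_\gamma$.

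If $\gamma$ is true under $S$, choose $K\in\mathcal K_\gamma$ whose members are all true. By induction, $C_{j-1}$ holds at every successor of $x_{\gamma,K}$. Thus $x_{\gamma,K}$ witnesses $C_j$ at $p_\gamma$. □

**Lemma B.4 (Reverse direction).** *Let $\sigma>0$ be a real number with $\mathrm{sep}(p,q)\ge\sigma$. For every $\mathcal{ALC}$-concept $D$ there is a set $S\subseteq V$ with*
$$|S|\le\kappa\,\big\lfloor\|D\|/\sigma\big\rfloor$$
*such that, for every output $\gamma$ that is false under $S$, the concept $D$ does not distinguish $p_\gamma$ and $q_\gamma$.*

*Proof.*

*Step 1: Levels of $D$.* We define sets $\mathcal D_j$ of occurrences of subconcepts. Let $\mathcal D_0=\{D\}$. Each member of $\mathcal D_j$ is a Boolean combination of constants, concept names and its outermost restrictions. Let $\mathcal D_{j+1}$ consist of the fillers of these restrictions. By induction, the members of $\mathcal D_j$ are pairwise disjoint subtrees of $D$, each in the scope of exactly $j$ quantifiers.

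Write $x\equiv_jy$ if no member of $\mathcal D_j$ distinguishes $x$ and $y$. This relation has the following matching property.

> **(M)** Suppose that for every role $r$, each $r$-successor of $x$ is $\equiv_{j+1}$-equivalent to some $r$-successor of $y$, and conversely. Then $x\equiv_jy$.

Indeed, $x$ and $y$ then agree on every restriction with a filler in $\mathcal D_{j+1}$. They also agree on all concept names, since these are empty.

*Step 2: The assignment.* Let $\mathcal F$ be the set of members of $\mathcal D_{2d+\kappa}$ that distinguish $p$ and $q$. They are disjoint and each has size at least $\sigma$, so $|\mathcal F|\le\lfloor\|D\|/\sigma\rfloor$. Put $v$ into $S$ if $r_v$ is the role of one of the $\kappa$ innermost quantifiers enclosing some member of $\mathcal F$. Then $|S|\le\kappa|\mathcal F|$, as required.

*Step 3: Variables.* We show that $v\notin S$ implies $p_v\equiv_{2d}q_v$.

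If a member of $\mathcal D_j$ distinguishes two selector elements, then so does one of its outermost restrictions. The role of this restriction is some $r_w$, because neither element has successors under any other role. Since $r_w$-successors are unique, the filler distinguishes the two $r_w$-successors.

Now suppose that a member of $\mathcal D_{2d}$ distinguishes $p_v$ and $q_v$. Applying this observation $\kappa$ times yields roles $r_{w_1},\dots,r_{w_\kappa}$ and a member $F\in\mathcal D_{2d+\kappa}$. The $\kappa$ innermost quantifiers enclosing $F$ carry these roles, and $F$ distinguishes the endpoints of the corresponding paths from $p_v$ and $q_v$. These endpoints must be different. By (P), they are $p$ and $q$, and $v$ is one of the $w_i$. Therefore $F\in\mathcal F$ and $v\in S$.

*Step 4: Gates.* We prove by induction on $j$ that every $\gamma$ in layer $j$ that is false under $S$ satisfies
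$$p_\gamma\equiv_{2(d-j)}q_\gamma.$$
Step 3 is the case $j=0$. Let $j\ge1$ and put $e=2(d-j)$.

Each $K\in\mathcal K_\gamma$ contains some $\eta$ that is false under $S$, and $p_\eta\equiv_{e+2}q_\eta$ by induction. The successor sets of $x_{\gamma,K}$ and $y_{\gamma,K,\eta}$ differ only in $q_\eta$, and both contain $p_\eta$. By (M), $x_{\gamma,K}\equiv_{e+1}y_{\gamma,K,\eta}$.

Thus each successor $x_{\gamma,K}$ of $p_\gamma$ is matched by a successor of $q_\gamma$. All other successors are common to both. A second application of (M) gives $p_\gamma\equiv_eq_\gamma$.

The case $j=d$ is the assertion of the lemma. □

### B.3 PROOF OF PARTS 1 AND 2

The hardness in part 1 is the case $f(k)=k$, $g\equiv0$ of part 2, so it suffices to prove part 2.

**Parameters.** Let $(\Gamma_0,\kappa)$ be an instance of WSat$^\uparrow$ of depth $d_0$. Lemma B.1 gives a monotone circuit $\Gamma_1$ such that $\mathrm{wt}(\Gamma_1)\le\kappa$ exactly for yes-instances. Put $d=d_0+7$ and $\lambda=\kappa+2d$.

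Let $c$ be the absolute constant specified below. Let $\rho$ be the least positive integer with
$$\rho\ \ge\ 2\kappa\,\big(c\cdot g(\rho\lambda+2)+1\big).\tag{1}$$
It exists because $g(\rho\lambda+2)=o(\rho)$ for fixed $\lambda$, and it can be computed from $\kappa$ and $d_0$ by search. Set
$$k=\rho\lambda+2,\qquad n=\max\{|\Gamma_1|,\ k,\ \kappa^{2\kappa},\ f(k)\}.$$
Apply Lemma B.2 to $\Gamma_1$ with this $n$. The result has depth at most $d-1$. Let $\Gamma$ be its $d$-layered form, with output $o$.

**Reduction.** Start with two elements $p^0,q^0$ and the single edge $p^0\xrightarrow{s}q^0$. For $i=1,\dots,\rho$, attach a fresh copy of the gadget for $\Gamma$ and $\kappa$ to the pair $(p^{i-1},q^{i-1})$. Let $(p^i,q^i)$ be the pair $(p_o,q_o)$ of this copy. In the final interpretation, take $p^\rho$ as the positive example and $q^\rho$ as the negative example.

Since $\rho,d,\kappa\le k\le n$, we have $|\Gamma|=O(n^5)$, and the interpretation has $O(n^{11})$ elements and edges. Hence $N\le n^c$ for an absolute integer constant $c$. This estimate holds for every choice of $\rho$, so the use of $c$ in (1) is not circular.

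The new parameter $k$ is computable from $\kappa$ and $d_0$. Once $k$ and $n$ are known, the construction takes time polynomial in $n$. It is therefore an fpt-reduction.

**Forward direction.** For a yes-instance, $\mathrm{wt}(\Gamma)\le\kappa$. By monotonicity, $\Gamma$ is satisfied by a set $\{w_1,\dots,w_\kappa\}$, with repetitions allowed. The concept $\exists s.\top$ has size $2$ and is true at $p^0$ and false at $q^0$. Applying Lemma B.3 $\rho$ times gives an $L(\{\exists,\forall\})$-concept of size $2+\rho\lambda=k$ that fits both examples.

**Reverse direction.** Put $\beta=n^{1/(2\kappa)}$, so that $\beta\ge\kappa$. For a no-instance,
$$\mathrm{wt}(\Gamma)>n^{1/\kappa}=\beta^2\ge\kappa\beta.$$
Clearly $\mathrm{sep}(p^0,q^0)\ge1$. Suppose that $\mathrm{sep}(p^{i-1},q^{i-1})\ge\beta^{i-1}$ and that $D$ distinguishes $p^i$ and $q^i$. Apply Lemma B.4 with $\sigma=\beta^{i-1}$. The resulting set $S$ must satisfy $\Gamma$, so
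$$\kappa\beta<|S|\le\kappa\|D\|/\beta^{i-1}.$$
Thus $\|D\|>\beta^i$. By induction and (1),
$$\mathrm{sep}(p^\rho,q^\rho)>n^{\rho/(2\kappa)}\ge n^{c\,g(k)+1}\ge f(k)\,N^{g(k)}.$$
This is the No case. □

### B.4 PROOF OF PART 3

Let $(\Gamma_0,\kappa,t)$ be an instance of MaxWSat$^\uparrow$ with $M$ outputs and depth $d_0$. If $t\ge M$, the answer is yes exactly when there are at least $\kappa$ variables, and we output a fixed instance with that answer. So assume $t<M$.

**Reduction.** Apply Lemma B.1 and make the result $d$-layered, with $d=d_0+5$. Call this circuit $\Gamma$. Since $t<M$, the input is a yes-instance exactly when some assignment of size at most $\kappa$ makes at most $t$ outputs of $\Gamma$ false.

Put $\lambda=\kappa+2d$. Take an $s$-path $e_\lambda\to\cdots\to e_0$, and let $p=e_\lambda$ and $q=e_{\lambda-1}$. The concept $C=(\exists s.)^\lambda\top$ has size $\lambda+1$ and is true at $p$ and false at $q$. By induction on $j$, all elements $e_i$ with $i\ge j$ agree on concepts of role depth at most $j$. Distinguishing $p$ and $q$ thus requires role depth at least $\lambda$, so $\mathrm{sep}(p,q)=\lambda+1$.

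Attach the gadget once. For each output $\gamma$, take $p_\gamma$ as a positive example and $q_\gamma$ as a negative example. Set $k=2\lambda+1$ and keep $t$.

**Forward direction.** Suppose an assignment of size at most $\kappa$ makes at most $t$ outputs false. By monotonicity we may take it to be nonempty. Lemma B.3 gives a concept of size $k$ that fits every negative example and the positive example of every true output. It makes at most $t$ errors.

**Reverse direction.** Suppose $\|D\|\le k$ and $D$ makes at most $t$ errors. Lemma B.4 with $\sigma=\lambda+1$ gives a set $S$ with
$$|S|\le\kappa\left\lfloor\frac{2\lambda+1}{\lambda+1}\right\rfloor=\kappa.$$
For each output $\gamma$ that is false under $S$, the concept $D$ misclassifies one of $p_\gamma,q_\gamma$. These pairs are disjoint, so at most $t$ outputs are false. □

## C PROOF OF THEOREM 4.3

**One-sided fragments.** First let $\exists\in O\subseteq\{\sqcap,\sqcup,\exists\}$. Take an instance of (F2), consisting of $\kappa$ and a formula
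$$\Phi=\bigwedge_{j=1}^M\ \bigvee_{B\in\mathcal B_j}\ \bigwedge_{v\in B}\neg v$$
over the variables $[n]$. We may assume $M\ge1$, by adding a true conjunct if necessary. A set $S$ satisfies $\Phi$ exactly when every $\mathcal B_j$ has a member disjoint from $S$.

*Reduction.* Use the roles $s,r_1,\dots,r_n$ and no concept names. Put $k=\kappa+2$ and $t=0$.

The $j$th positive example has distinguished element $a_j$ and further elements $(B,u)$ for $B\in\mathcal B_j$ and $0\le u\le n$. Its edges are
$$a_j\xrightarrow{s}(B,0),\qquad (B,u)\xrightarrow{r_v}(B,v)\quad\text{for }u<v\le n,\ v\notin B.$$
The single negative example is a path $b_\kappa\to\cdots\to b_0$ with distinguished element $b_\kappa$, in which consecutive elements are joined by every role.

*Forward direction.* If $S=\{v_1<\dots<v_\kappa\}$ satisfies $\Phi$, consider
$$\exists s.\exists r_{v_1}.\cdots\exists r_{v_\kappa}.\top.$$
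This concept has size $k$. It holds at each $a_j$, through a member of $\mathcal B_j$ disjoint from $S$. It fails at $b_\kappa$, where no path has $\kappa+1$ edges.

*Reverse direction.* We first show that every satisfiable $L(\{\sqcap,\sqcup,\exists\})$-concept over this signature, of role depth at most $i\le\kappa$, holds at $b_i$. We use structural induction. The constants are immediate. A satisfiable conjunction has satisfiable conjuncts, and a satisfiable disjunction has a satisfiable disjunct. A satisfiable $\exists r.F$ has a satisfiable filler, which holds at $b_{i-1}$.

A fitting $L(O)$-concept $C$ holds at $a_1$ and fails at $b_\kappa$, so it has role depth at least $\kappa+1$. Suppose that $\|C\|\le k$ or that $\sqcup\notin O$. In the first case $C$ has only one leaf, so in both cases $C$ contains no $\sqcup$.

Choose a branch of $C$ with at least $\kappa+1$ quantifiers, and read off its first $\kappa+1$ roles. Since $C$ uses only $\sqcap$ and $\exists$, every element satisfying $C$ starts a path with these labels. This applies to every $a_j$. The labels are therefore $s,r_{v_1},\dots,r_{v_\kappa}$ with $v_1<\dots<v_\kappa$, and every $\mathcal B_j$ has a member avoiding all the $v_i$. Hence $\{v_1,\dots,v_\kappa\}$ satisfies $\Phi$. This proves both assertions of part 1 for the existential fragments.

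*Duality.* In the absence of concept names, exchanging $\exists$ with $\forall$, $\sqcap$ with $\sqcup$, and $\top$ with $\bot$ complements a concept and preserves its size. Swapping the labels therefore proves part 1 for the universal fragments.

**Propositional fragments.** We use the classical reduction from (F1). Let $\mathcal H$ be a nonempty family of subsets of $U$, let $\kappa\ge1$ be the solution size, and put $k=\kappa$. Use one-element examples and concept names $A_u$ for $u\in U$.

If $\sqcap\in O$, the positive example satisfies every name. For each $H\in\mathcal H$, a negative example satisfies exactly the names $A_u$ with $u\notin H$. The conjunction of the names in a hitting set fits all examples. Conversely, the indices of the names in a fitting concept meet every $H$, since otherwise the positive example and the negative example for $H$ agree on all names used.

If $\sqcup\in O$, complement all concept names, swap the labels, and use a disjunction.

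**Literal fragments.** Up to equivalence there are at most $2|\Sigma_C|+2$ concepts, all of size one. Each can be tested against the examples in polynomial time. □
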